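# The Minimax Regret of Assistive Dueling Bandits at Every Human Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In an assistive dueling bandit, an assistant that never sees rewards offers pairs of arms to a human whose regret on each pair is bounded by an unknown concave function. Bedaywi, Laidlaw, Tripp and Haghtalab introduced this problem and determined its regret up to logarithmic factors. We determine it up to universal constants. For every concave pairwise bound $h(x)\le x$, the minimax expected regret with $K$ arms and $T$ rounds is

$$\Theta\Big(K+K\sum_{s=1}^{K}h\Big(\frac{T}{K\,s!}\Big)\Big),$$

and a single assistant attains this rate without knowing $h$. This improves both the known upper bound and the known lower bound. For humans with pairwise regret $\sqrt{t\ln(1/\delta)}$ at confidence $1-\delta$, we reduce the regret from $O(\log\log K\sqrt{KT\log(KT/\delta)})$ to $O(\sqrt{KT\log(K/\delta)})$, and we prove that the remaining logarithm is necessary.

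## 1 Introduction

A recommender often learns from people who are still finding out what they like. Their choices become informative only with experience, and every unfamiliar menu asks them to learn something new. The recommender therefore has to limit two costs: offering poor options, and offering too many different menus.

Bedaywi et al. [2026] model this interaction as an *assistive dueling bandit*. Write $n=T/K$, and suppose the human's regret on a pair shown $x$ times is at most $h(x)$. Their main theorem, with the max-finding algorithm of Ajtai et al. [2015], gives regret

$$O\big(K+K\log\log K\cdot\log n\cdot h(n/\log n)\big).$$

Their lower bound is $\Omega(Kh(n))$. The gap leaves a basic question open:

*How much regret is really caused by having to learn through a learning human?*

**The Minimax Rate.** Neither bound is tight in general. The answer is a sum of $h$ over factorially spaced scales. The table gives three cases, with $\nu=\min\{K,\log n/\log\log n\}$ and $n\ge16$.

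| Pairwise bound $h(x)$ | Earlier lower bound | Earlier upper bound | Minimax rate |
|---|---|---|---|
| $x^\alpha$, fixed $0<\alpha<1$ | $Kn^\alpha$ | $Kn^\alpha\log\log K$ | $Kn^\alpha$ |
| $\ln(1+x)$ | $K\log n$ | $K\log^2 n\,\log\log K$ | $K\nu\log n$ |
| $\min\{x,1\}$ | $K$ | $K\log n\,\log\log K$ | $K\nu$ |

**Algorithm Design.** As in the earlier algorithm, we keep an anchor arm and use it to screen the others at increasing precision. Each new anchor creates about $K$ new pairs for the human to learn, so we want few phases. With few phases, however, an anchor is used far beyond the precision at which it was chosen.

We address this by first testing the anchor against a small random sample. If many arms are much better than the anchor, the sample finds one. Otherwise the anchor is close to an arm of small rank, and we can sum its cost over ranks instead of over phases.

The lower bound exploits the same tension. A human who occasionally changes favorites among equally good arms forces the assistant to change anchors, and then makes fresh mistakes on every new pair.

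## 2 Related Work

The closest work is Bedaywi et al. [2026], whose bounds are, to our knowledge, the best previously known for this model. We take from them the model, the conversion of pairwise regret into imprecise comparisons, and the idea of screening arms against the previous winner. Other models of assisting a learner include those of Chan et al. [2019] and Yao et al. [2022]. Ananthakrishnan et al. [2026] study online assistance games in which the human observes a latent state.

Our max-finding subroutine combines known ideas. Ajtai et al. [2015] give a deterministic algorithm with linearly many comparisons and error $O(\log\log K)$. They also obtain constant error by sampling from each level of a random tournament, and we use the knockout version of that idea due to Acharya et al. [2018]. Spending more comparisons on later knockout levels follows Feige et al. [1994] and Falahatgar et al. [2017]. These tools address the factor $\log\log K$. The phase schedule, its analysis by rank, and the lower bounds beyond $Kh(n)$ are the new parts.

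Subsampling to exploit an abundance of good arms is standard in pure exploration [Katz-Samuels and Jamieson, 2020]. Choosing a grid of phase lengths is central to batched bandits [Perchet et al., 2016, Gao et al., 2019], where the quantity $\log T/\log\log T$ also arises. In that setting the number of batches is an external constraint. Here the assistant is fully adaptive, and the cost of a phase comes from the human.

## 3 Preliminaries

### 3.1 Notation

Throughout, $K\ge3$, $T\ge K$ and $n=T/K$. The letter $C$ denotes a universal constant that may change between lines, and $C_\alpha$ may also depend on $\alpha$.

A **budget** is a concave, nondecreasing function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ and $h(x)>0$ for $x>0$. Put $\tau(x)=h(x)/x$. By concavity, $\tau$ is nonincreasing, so $h(ax)\le ah(x)$ for $a\ge1$. Define

$$\Phi(h)=K+K\sum_{s=1}^K\bar h(n/s!),\qquad\text{where }\bar h(x)=\min\{x,h(x)\}.$$

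### 3.2 The Assistive Dueling Bandit Setting

Arm $i$ has mean reward $\mu_i\in[0,1]$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. In round $t$ the assistant shows a menu $S_t$ of two arms. The human picks $i_t\in S_t$ and receives its reward, and the assistant sees only $i_t$. The regret is

$$R(T)=\sum_{t\le T}\Delta_{i_t}.$$

Our algorithms show two distinct arms. Our lower bounds also allow a menu to repeat an arm.

Let $N_t(i,j)$ count the showings of $\{i,j\}$ through round $t$. Let $\Gamma_t(i,j)$ be the sum of $\max\{\mu_i,\mu_j\}-\mu_{i_u}$ over those rounds $u$.

### 3.3 The Human Model

As in Bedaywi et al. [2026], the human is constrained only by a regret bound on the instance at hand. The policy may depend on the means and on the entire past, but not on coins the assistant has yet to toss.

**Definition 1 ($g$-Rationality; Bedaywi et al., 2026).** Let $g(\cdot,\delta)$ be a budget for each $\delta\in(0,1)$. A human is *$g$-rational* if, for every assistant, time $t$, pair $\{i,j\}$ and $\delta$,

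$$\Pr\big[\Gamma_t(i,j)>g(N_t(i,j),\delta)\big]\le\delta .$$

**Definition 2 (Bounded Humans).** A run is *$h$-bounded through time $t$* if $\Gamma_u(i,j)\le h(N_u(i,j))$ for all pairs and all $u\le t$. A human is *$h$-bounded* if this holds almost surely for every assistant and every $t$.

Thus $h$-boundedness is $g$-rationality with $g(x,\delta)=h(x)$. It is equivalent to $\bar h$-boundedness, because $\Gamma_t\le N_t$.

Any human policy has an **$h$-censored** version. This version copies the policy until the copied choice would first break the bound. From that round on, it picks a best arm of each menu. It is $h$-bounded, and it produces the same run as the original for as long as that run is $h$-bounded.

**Lemma 1.** *With any assistant, the run of a $g$-rational human is $g(\cdot,\delta/K^2)$-bounded through time $T$ with probability at least $1-\delta$.*

*Proof.* Fix the instance and a pair. Modify the assistant so that, once this pair violates the bound, it only shows some other pair. With the means hard-wired, the violation is a function of the observed choices, so this is a valid assistant. Under it, any violation persists until time $T$. By Definition 1, a violation therefore has probability at most $\delta/K^2$. A union bound over pairs finishes the proof. ∎

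If rationality is assumed only against the assistant actually used, a union bound over time gives the lemma, and hence our upper bounds, with $\delta/(TK^2)$ in place of $\delta/K^2$.

## 4 A Minimax Optimal $g$-Agnostic Assistant

Section 4.1 describes how we compare two arms and account for the cost. Section 4.2 builds a subroutine that improves an anchor. Section 4.3 schedules calls to this subroutine and states the main theorem, and Section 4.4 gives the matching lower bounds.

### 4.1 Matches and Their Cost

A **match of strength $m\ge1$** between $i$ and $j$ shows $\{i,j\}$ until its lifetime count is at least $m$. This may take no rounds at all. The winner is the arm picked more often on this pair over the whole run, with ties broken by index. The **charge** of the match is

$$2m\big(\min\{\Delta_i,\Delta_j\}+\tau(m)\big).$$

**Observation 1.** *Suppose the human is $h$-bounded.*

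1. *The winner of a match of strength $m$ has mean at most $2\tau(m)$ below that of the loser [Bedaywi et al., 2026].*
2. *The regret of a run made of matches is at most the sum of their charges.*

*Proof.* If the worse arm wins after $N\ge m$ showings, then $|\mu_i-\mu_j|N/2\le h(N)$. This gives part 1.

For part 2, the regret of a round is $\min\{\Delta_i,\Delta_j\}$ plus the increment of $\Gamma(i,j)$. A match lasts at most $\lceil m\rceil\le2m$ rounds. If a pair is last shown in a match of strength $m$, its final count is $\lceil m\rceil$, so its final $\Gamma$ is at most $2m\tau(m)$. ∎

Two operations will recur.

- To **screen** a set $X$ against an arm $c$, match each arm of $X\setminus\{c\}$ with $c$. Keep $c$ and the arms that beat it.
- A **round robin** matches all pairs in a set and returns an arm with the most wins.

An arm with the most wins reaches every other arm by a path of at most two wins [Landau, 1953]. So a round robin of strength $m$ returns an arm within $4\tau(m)$ of the best in the set.

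### 4.2 Improving an Anchor

> **Algorithm 1.** $\mathrm{Improve}(c,X,m)$
>
> 1. Screen $X$ against $c$ at strength $m$, obtaining $W$. Set $V_1=W$ and $P=\emptyset$.
> 2. For $\ell=1,2,\dots$, while $|V_\ell|>1$:
>    - Add $\lceil K^{1/3}\rceil$ independent uniform draws from $V_\ell$ to the pool $P$.
>    - Independently, pair up $V_\ell$ uniformly at random, with one bye if $|V_\ell|$ is odd.
>    - Play these matches at strength $(3/2)^\ell m$. The winners and the bye form $V_{\ell+1}$.
> 3. Add the last survivor to $P$. Also add the output of the deterministic algorithm of Ajtai et al. [2015] on $W$, run with matches of strength $m$.
> 4. Return the winner of a round robin on $P$ at strength $m$.

The **loss** of a call with output $c'$ is

$$Z=\frac{\max_{x\in X\cup\{c\}}\mu_x-\mu_{c'}}{\tau(m)}.$$

**Lemma 2.** *For an $h$-bounded human, every call satisfies the following.*

1. *Its total charge is at most $Cm(|X|+K^{3/4})(\Delta_c+\tau(m))$.*
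2. *Always $Z\le L$, where $L\ge 8$ depends only on $K$ and $L=O(\log\log K)$.*
3. *Conditionally on the past, $\Pr[Z>8]\le\pi:=\lceil\log_2K\rceil K^{-1/3}$.*
4. *If $h(x)=Fx^\alpha$ with $0<\alpha<1$, then always $Z\le C_\alpha$.*

The proof is in Appendix B.

### 4.3 The Phase Schedule

We number phases backward from the horizon. Define

$$\rho_s=\lfloor s^{1/4}\rfloor+1,\qquad m_1=n,\qquad m_{s+1}=m_s/\rho_s .$$

Let $s^*$ be the largest $s\le K$ with $m_s\ge1$. The strength grows by a large factor between early phases and by a factor of two between the last ones. When the horizon is so long that $s^*=K$, a warm-up covers all earlier scales.

> **Algorithm 2.** The assistant. Its inputs are $K$ and $T$, and it halts after $T$ rounds.
>
> **Start.** Set $c\leftarrow\mathrm{Improve}(1,[K],1)$.
>
> **Warm-up (only if $s^*=K$).** Let $M$ be the least power of two with $M\ge m_K$. For $m=1,2,4,\dots,M$, screen $[K]$ against $c$, and replace $c$ by the winner of a round robin on the arms kept. Both steps use strength $m$.
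>
> **Phases.** Set $c_{s^*+1}\leftarrow c$. For $s=s^*,\dots,1$:
> - Form $X_s$ from $\lceil K/\rho_s\rceil$ independent uniform draws from $[K]$.
> - *Pilot call:* $b_s\leftarrow\mathrm{Improve}(c_{s+1},X_s,m_s)$.
> - *Full call:* $c_s\leftarrow\mathrm{Improve}(b_s,[K],m_s)$.
>
> **Finish.** Match $c_1$ with any other arm at strength $T$.

**Theorem 4.1 (Main Upper Bound).** *Algorithm 2 has all of the following guarantees.*

1. *For every budget $h$ and every $h$-bounded human, $\mathbb E R(T)\le C\,\Phi(h)$.*
2. *For every $g$-rational human and all $\delta,\eta\in(0,1)$, with probability at least $1-\delta-\eta$,*
$$R(T)\le C\ln(e/\eta)\,\Phi\big(g(\cdot,\delta/K^2)\big).$$
3. *If also $g(x,\delta)\le x^\alpha f(\delta)$ with $0<\alpha<1$, then with probability at least $1-\delta$,*
$$R(T)\le C_\alpha\big(K+f(\delta/K^2)\,K^{1-\alpha}T^\alpha\big).$$

The proof is in Appendix C.

### 4.4 Optimality

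**Theorem 4.2 (Lower Bound for Every Budget).** *Let $h$ be any budget. For every randomized assistant, even one that knows $h$ and $T$, there are an instance and a deterministic $h$-bounded human with $\mathbb ER(T)\ge\Phi(h)/C$.*

The dependence on $K$ in the confidence argument of $g$ is also unavoidable.

**Theorem 4.3 (Lower Bound at Fixed Confidence).** *Let $g(x,\delta)=x^\alpha f(\delta)$, with $0<\alpha<1$ and $f$ nonincreasing. Fix $\delta<1/4$ with $f(2\delta)\ge1$. Put $F=f(3\delta/K)$, and suppose $n\ge F^{(2-\alpha)/(1-\alpha)^2}$. For every assistant, there are an instance and a $g$-rational human with*

$$\Pr\big[R(T)>FK^{1-\alpha}T^\alpha/36\big]>\delta .$$

Both theorems are proved in Appendix A. Together with Theorem 4.1, they give the following.

**Corollary 1 (Minimax Rates).** *The minimax expected regret against $h$-bounded humans is $\Theta(\Phi(h))$, uniformly in $h$, $K$ and $T$.*

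*For $g(x,\delta)=\sqrt{x\ln(1/\delta)}$, $\delta\le1/6$ and $T\ge K\ln^3(K/\delta)$, the least regret that can be guaranteed with probability $1-\delta$ is*

$$\Theta\big(\sqrt{KT\log(K/\delta)}\big).$$

A learner who sees the rewards has expected regret $O(\sqrt{KT})$ [Audibert and Bubeck, 2009]. So at constant confidence, assisting the worst human in this class costs an extra factor of order $\sqrt{\log K}$.

### 4.5 Extensions

Algorithm 2 uses the horizon to place its phases, whereas the algorithm of Bedaywi et al. [2026] does not. Appendix D shows that this is necessary: no horizon-free assistant attains $O(\Phi(h))$ for all budgets. It also gives a horizon-free variant that keeps part 3 of Theorem 4.1 and retains the guarantee of their Corollary 1 for every $g$ and $\delta$.

## 5 Discussion

The cost of assistance depends on the human's learning curve at up to $K$ scales. For polynomial curves the largest scale dominates. For flat curves many scales contribute, because each change of anchor makes the human learn new pairs. When the horizon is known, ignorance of the curve costs only a constant factor.

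Our results are theoretical, and we have not optimized the constants. For general budgets the characterization concerns expected regret, and we do not claim that the factor $\ln(e/\eta)$ in the tail bound is optimal. The lower bounds use humans who coordinate their behavior across pairs, so better rates may be possible when the human runs an independent learner on each pair. The exact rate for menus of more than two arms also remains open.

## A Lower Bounds

A **script** is a deterministic human policy that ignores rewards. Its run with a given assistant has the same distribution on every instance. Let $I(d,\epsilon)$ be the instance in which arm $d$ has mean $\epsilon$ and all other arms have mean zero.

We use two facts repeatedly. First, suppose the assistant's expected regret through time $t$ is at most $r$ against all $h$-bounded humans. Let $\mathcal E$ be an event on which a scripted run is $h$-bounded through time $t$ for an instance $I$. Censoring the script for $I$ gives

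$$\mathbb E\big[\mathbf 1_{\mathcal E}\,R_I(t)\big]\le r,\tag{1}$$

where $R_I$ is the regret of the scripted run evaluated in $I$.

Second, suppose $d$ appears in at most $w$ menus and $\tau(w)\le1$. Then the run is $h$-bounded for $I(d,\tau(w))$, because $N\tau(w)\le h(N)$ for $N\le w$.

### A.1 A Single-Scale Bound

The second bound below is essentially Proposition 1 of Bedaywi et al. [2026].

**Lemma 3.** *Suppose $h=\bar h$ and the assistant's expected regret is at most $K\lambda$ against all deterministic $h$-bounded humans. Then $\lambda\ge1/18$ and $\lambda\ge h(n)/32$.*

*Proof.* Use the script that always picks the smaller index, and draw $d$ uniformly from $[K]$.

The first $\lceil K/6\rceil$ menus contain at most $2K/3$ arms, so they miss $d$ with probability at least $1/3$. Applying (1) to $I(d,1)$ and averaging over $d$ gives $K\lambda\ge K/18$.

With probability at least $3/4$, arm $d$ appears in at most $8n$ of the $T$ menus. It is picked $T/K$ times in expectation. Applying (1) to $I(d,\tau(8n))$ gives

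$$K\lambda\ge\tau(8n)\,(3T/4-T/K)\ge Kh(n)/32.\qquad∎$$

### A.2 Forcing the Assistant to Change Anchors

Set $A=2^{13}$. The next lemma allows two different budgets so that it can be reused in Appendix D.

**Lemma 4.** *Let $h,h'$ be budgets with $h(1)=h'(1)=\theta\le1$ and $h\le h'$ on $[1,\infty)$. Write $\tau'(x)=h'(x)/x$. For $1\le j\le J\le K/4$, let $1\le u_j\le w_j\le v_j\le n$, with the intervals $(u_j,v_j]$ disjoint.*

*Suppose that, for each $j$, the assistant's expected regret through time $\lfloor Kv_j\rfloor$ is at most $K\lambda_j$ against all deterministic $h'$-bounded humans, where*

$$w_j\tau'(u_j)\ge A\lambda_j\qquad\text{and}\qquad v_j\tau'(w_j)\ge A\lambda_j .$$

*Then, on some instance, some deterministic $h$-bounded human forces $\mathbb ER(T)\ge\frac K{24}\sum_jh(w_j)$.*

*Proof.* Order the intervals chronologically, and call the rounds in $(Ku_j,Kv_j]$ *epoch $j$*. Split the arms into a set $G$ of size $\lceil K/2\rceil$ and a set $D$ of size $\lfloor K/2\rfloor\ge K/3$. Draw $a_1,\dots,a_J$ uniformly without replacement from $G$. Given these arms, define a script.

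- On a pair with one arm in each set, pick the arm in $D$ exactly $\lfloor h(N)/\theta\rfloor$ times among the first $N$ showings, for every $N$. This is possible because $0\le h(N)-h(N-1)\le\theta$.
- On a pair inside $G$ that contains $a_j$ and is shown during epoch $j$, pick $a_j$.
- Otherwise pick the smaller index.

The *true instance* has mean $\theta$ on $G$ and mean zero on $D$. The script is $h$-bounded for it.

We use two other instances to show that the assistant must often pair $a_j$ with a typical arm of $D$. Fix $j$, drop it from $u,w,v,\lambda$, and put $t=\lfloor Kv\rfloor$. Draw $d$ uniformly from $D$, independently of everything else.

**Step 1: Few menus omit $a_j$.** The run before epoch $j$ depends only on $a_1,\dots,a_{j-1}$ and the assistant's coins. Given these, $a_j$ is uniform on at least $K/4$ arms. Its expected number of appearances before the epoch is therefore at most $8u$. Let $\mathcal E$ be the event that this number is at most $64u$. Then $\Pr[\mathcal E]\ge7/8$.

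On $\mathcal E$, consider a pair containing $a_j$ that has been shown $N$ times by some round up to $t$. The other arm has been picked at most $\min\{N,64u\}+h(N)/\theta$ times. With $\epsilon=\tau'(u)/128\le\theta/128$, we have

$$\epsilon\big(\min\{N,64u\}+h(N)/\theta\big)\le\tfrac12\tau'(u)\min\{N,u\}+\tfrac12h'(N)\le h'(N).$$

So on $\mathcal E$ the run is $h'$-bounded through time $t$ for $I(a_j,\epsilon)$.

Let $Q$ count the menus through time $t$ that omit $a_j$, and let $Q_d$ count those among them that contain $d$. Apply (1) for each fixed $(a_1,\dots,a_J)$ and average. This gives

$$\mathbb E[\mathbf 1_{\mathcal E}Q]\le K\lambda/\epsilon\le128Kw/A.$$

Each menu has at most two arms, so $\mathbb E[\mathbf 1_{\mathcal E}Q_d]\le768w/A$. By Markov's inequality,

$$\Pr[Q_d>w/2]\le\frac18+\frac{1536}A .$$

**Step 2: Arm $d$ is shown often.** Suppose $d$ appears in at most $w$ menus through time $t$. Then the run is $h'$-bounded through time $t$ for $I(d,\tau'(w))$. Its regret in that instance is at least

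$$\tau'(w)(t-w)\ge\tau'(w)(K-2)v\ge\tau'(w)Kv/3.$$

By (1), this event has probability at most $3/A$.

**Step 3: The new pairs are costly.** Since $1/8+1539/A<1/2$, we have $N_T(a_j,d)\ge w_j/2$ with probability at least $1/2$.

In the true instance, a pair between $G$ and $D$ that is shown $N$ times contributes regret $\theta\lfloor h(N)/\theta\rfloor\ge h(N)/2$. The pairs $\{a_j,d\}$ are all distinct, so

$$\mathbb ER(T)\ge\sum_j\frac K3\cdot\frac12\cdot\frac{h(w_j/2)}2\ge\frac K{24}\sum_jh(w_j).$$

Some fixed choice of $a_1,\dots,a_J$ attains at least this average. ∎

### A.3 Proof of Theorem 4.2

We may assume $h=\bar h$. Let $K\lambda$ be the assistant's worst-case expected regret over instances and deterministic $h$-bounded humans, and put $n_s=n/s!$. By Lemma 3, it suffices to show that $\sum_{s\le K}h(n_s)\le C\lambda$.

Three groups of indices are immediate.

- Those with $s<8A$ contribute at most $8Ah(n)\le C\lambda$.
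- Those with $n_s<1$ contribute at most $2\le C\lambda$, since $h(x)\le x$.
- Those with $h(n_s)<\lambda/s^2$ contribute at most $2\lambda$.

For each remaining index $s$, set $(u,w,v)=(n_s,n_{s-3},n_{s-6})$. Then

$$w\tau(u)=s(s-1)(s-2)\,h(n_s),\qquad v\tau(w)=(s-3)(s-4)(s-5)\,h(n_{s-3}).$$

Both quantities are at least $(s/2)^3\lambda/s^2\ge A\lambda$.

Within one residue class modulo 6, the intervals $(n_s,n_{s-6}]$ are disjoint, and there are at most $K/6$ of them. Apply Lemma 4 with $h'=h$ and $\lambda_j=\lambda$. It shows that the class contributes at most $24\lambda$ to the sum. Adding the six classes completes the proof. ∎

### A.4 Proof of Theorem 4.3

Set $M=12n$, $\gamma=FM^{\alpha-1}$ and $r=\gamma T/3$. Then $F\ge1$ and $r\ge FK^{1-\alpha}T^\alpha/36$. The assumption on $n$ gives

$$\gamma(\gamma M)^{1-\alpha}=F^{2-\alpha}M^{-(1-\alpha)^2}\le1,\tag{2}$$

and in particular $\gamma\le1$. Suppose, for a contradiction, that $\Pr[R(T)>r]\le\delta$ for every instance and every $g$-rational human.

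Let $H_c$ be the script that picks $c$ whenever it is offered, and the smaller index otherwise. Let $Q$ count the menus that omit $c$. On $I(c,1)$ this script makes no mistakes, and its regret is $Q$. Hence $\Pr[Q\le r]\ge1-\delta$.

On $I(d,\gamma)$, define the following human. With probability $1-2\delta$, it never errs. Otherwise it draws $c\ne d$ uniformly and follows $H_c$, censored with budget $Fx^\alpha$ on $\{c,d\}$ and budget $x^\alpha$ on all other pairs.

This human is $g$-rational. To see this, fix an assistant, a pair and a confidence parameter $\delta'$.

- If $\delta'\ge2\delta$, the human is error-free with probability at least $1-\delta'$.
- If $3\delta/K\le\delta'<2\delta$, then $f(\delta')\ge1$. The pair receives the larger budget with probability at most $2\delta/(K-1)\le\delta'$.
- If $\delta'<3\delta/K$, then $f(\delta')\ge F$, so the bound always holds.

Now draw $(c,d)$ uniformly among ordered pairs of distinct arms, and run $H_c$. Given $c$ and the run, $d$ is uniform on at least $2K/3$ arms. Two applications of Markov's inequality show that, with probability at least $3/4-\delta$, all of the following hold:

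- $Q\le r$;
- $N_T(c,d)\le M$;
- at most $24r/K\le\gamma M$ menus contain $d$ but not $c$.

On this event, the definition of $\gamma$ and (2) show that censoring never intervenes. Arm $d$ is picked at most $r$ times, so the regret in $I(d,\gamma)$ is at least $\gamma(T-r)\ge2r$. Thus, for some $d$, the human above has

$$\Pr[R(T)>r]\ge2\delta(3/4-\delta)>\delta,$$

a contradiction. ∎

## B The Max-Finding Subroutine

We use the following published result.

**Fact [Ajtai et al., 2015, Corollary 3.7].** *Suppose an adaptive comparator on $k$ values never declares a winner more than $\epsilon$ below the loser. There is a deterministic algorithm that does not know $\epsilon$, makes $O(k)$ comparisons, and returns a value within $O(\epsilon\log\log(k+2))$ of the maximum.*

*Proof of Lemma 2.* **Part 1.** Every match has strength at least $m$ and involves an arm of $W$. Every arm of $W$ has gap at most $\Delta_c+2\tau(m)$. It therefore suffices to bound the sum of the strengths.

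Screening and the deterministic algorithm use $O(|X|+1)$ matches of strength $m$. Level $\ell$ has at most $|W|/2^{\ell-1}$ matches, so the knockout has total strength at most $6m|W|$. The pool has $O(K^{1/3}\log K)$ arms, so its round robin has $O(K^{3/4})$ matches.

For the remaining parts, let $x^*$ be a best arm of $W$. It is within $2\tau(m)$ of the best arm of $X\cup\{c\}$. The final round robin loses at most $4\tau(m)$. So if $P$ contains an arm within $z\tau(m)$ of $x^*$, then $Z\le6+z$.

**Part 2.** The Fact gives $z=O(\log\log K)$.

**Part 3.** Call an arm *close* if it is within $2\tau(m)$ of $x^*$. Only a close arm can eliminate $x^*$. If $P$ has no close arm, then at some level $x^*$ was paired with a close arm and that level's sample contained none.

Condition on the past at a level with $x^*\in V_\ell$. Let $p$ be the fraction of close arms in $V_\ell$, and let $q=\lceil K^{1/3}\rceil$. The pairing and the sample use independent fresh coins, so the event has probability at most $p(1-p)^q\le1/q$. There are at most $\lceil\log_2K\rceil$ levels. Hence we may take $z=2$ except with probability $\pi$.

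**Part 4.** Level $\ell$ lowers the best surviving mean by at most $2\tau((3/2)^\ell m)$. The last survivor therefore gives

$$z\le2\sum_{\ell\ge1}(3/2)^{-(1-\alpha)\ell}\le C_\alpha.\qquad∎$$

## C Proof of the Main Result

We first consider an $h$-bounded human. The complete schedule lasts at least $T$ rounds, and the regret of each round is nonnegative. It therefore suffices to bound the regret of the complete schedule.

Sums over $s$ below run from $1$ to $s^*$. Write $\tau_s=\tau(m_s)$ and $\lambda=\sum_sh(m_s)$. For $s\le s^*$ we have

$$2\le\rho_s\le2s^{1/4}\le2K^{1/4},\qquad h(m_s)\le\lambda/s,\qquad m_s\tau_{s+1}\le\rho_sh(m_s).\tag{3}$$

Since $\rho_s^4\ge s+1$, we have $m_s\le n/(s!)^{1/4}$. Since $(4j)!\ge(j!)^4$, it follows that $m_{4j}\le n/j!$. Hence

$$\lambda\le3h(n)+4\sum_{j=1}^Kh(n/j!).\tag{4}$$

Let $Z_0$ be the loss of the starting call. Let $Z'_s$ and $Z_s$ be the losses of the pilot and full calls in phase $s$.

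**Claim 1 (The Warm-Up).** *If the warm-up is run, its output has gap at most $6\tau(M)$. In the accounting of Observation 1, its charges may be replaced by a total of $CK\lambda(1+Z_0)$.*

*Proof.* After the stage of strength $m$, the anchor has gap at most $2\tau(m)+4\tau(m)=6\tau(m)$. Consequently, every arm kept by screening in a stage $m\ge2$ has gap at most

$$6\tau(m/2)+2\tau(m)\le14\tau(m).$$

Assign each round of a stage $m\ge2$ to an arm of its menu that is kept in that stage. Fix an arm $i$, and let $m\ge2$ be the last stage in which it is kept. Matches use lifetime counts, so $i$ appears in at most $Km$ warm-up rounds through that stage. The terms $\min\{\Delta_i,\Delta_j\}$ of the rounds assigned to $i$ thus sum to at most $14Kh(M)$. Over all arms, this is at most $14K^2h(M)$.

The stage $m=1$ has at most $K^2$ rounds. Each offers an arm of gap at most $(Z_0+2)h(1)$.

Finally, the pairs last shown during the warm-up have total $\Gamma$ at most $K^2h(M)$. The claim follows because $M<2m_K$ and $Kh(m_K)\le\lambda$. ∎

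Set $Z_{s^*+1}=6$ if $s^*=K$, and $Z_{s^*+1}=Z_0$ otherwise. In the second case $m_{s^*+1}<1$, so $\tau(1)\le\tau_{s^*+1}$. In both cases, for every phase,

$$Y_s:=\min_{x\in X_s\cup\{c_{s+1}\}}\Delta_x\ \le\ \Delta_{c_{s+1}}\ \le\ Z_{s+1}\tau_{s+1}.\tag{5}$$

We now add the charges, using Lemma 2 and (3).

- The starting call costs at most $CK(1+h(1))\le CK(1+\lambda)$.
- Since $|X_s|+K^{3/4}\le CK/\rho_s$, the pilot call costs at most $CKh(m_s)(1+Z_{s+1})$.
- Since $\Delta_{b_s}=Y_s+Z'_s\tau_s$, the full call costs at most $CK\big(m_sY_s+h(m_s)(1+Z'_s)\big)$.
- The final match costs at most $2Kh(m_1)(1+Z_1)$.

Together with Claim 1, these give

$$R(T)\le CK\Big[1+\sum_sh(m_s)\,(1+Z_0+Z_s+Z_{s+1}+Z'_s)+\sum_sm_sY_s\Big].\tag{6}$$

**Polynomial budgets.** If $h(x)=Fx^\alpha$, every loss is at most $C_\alpha$. By (3), (5) and $m_s\le n2^{1-s}$, we always have

$$R(T)\le C_\alpha K\Big[1+\sum_s\rho_sh(m_s)\Big]\le C_\alpha K(1+Fn^\alpha).$$

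Take $F=f(\delta/K^2)$ and censor the human. Lemma 1 then gives part 3 of the theorem.

**General budgets.** Assume now that $h=\bar h$. Fix $\eta\in(0,1)$ and put $B=\ln(e/\eta)$. Let $\Lambda=8$ if $\eta\ge K^{-1/24}$, and let $\Lambda=L$ otherwise. In the second case $\ln K\le24B$. So in both cases $\Lambda\sqrt B\le CB$.

For each loss $Z$, write $\xi=Z\,\mathbf 1[Z>\Lambda]$, with matching subscripts and primes. If $\Lambda=L$, then $\xi=0$. Otherwise, Lemma 2 gives $\mathbb E\xi\le\pi L\le CK^{-7/24}$. Thus in both cases

$$\mathbb E\xi\le C\eta K^{-1/4}.\tag{7}$$

It remains to control the last sum in (6). Rank the arms so that $0=\Delta_{(1)}\le\dots\le\Delta_{(K)}$, and put

$$k_s=\lceil\rho_s(\rho_s+B)\rceil\le7B\sqrt s .$$

Let $\mathcal M_s$ be the event that $X_s$ contains no arm of rank at most $k_s$. Then

$$\Pr[\mathcal M_s]\le e^{-k_s/\rho_s}\le\eta/\rho_s.\tag{8}$$

Let $r_s$ be the largest rank $r\le\min\{k_s,K\}$ with $\Delta_{(r)}\le\Lambda\tau_{s+1}$. This rank exists and is deterministic. We claim that

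$$Y_s\le\Delta_{(r_s)}+\big(\Lambda\mathbf 1_{\mathcal M_s}+\xi_{s+1}\big)\tau_{s+1}.\tag{9}$$

If $Z_{s+1}>\Lambda$ or $\mathcal M_s$ occurs, this follows from (5). Otherwise, the best-ranked arm of $X_s\cup\{c_{s+1}\}$ has rank at most $k_s$ and gap at most $\Lambda\tau_{s+1}$. Its rank is then at most $r_s$.

**Claim 2 (Summing over Ranks).** $\displaystyle\sum_sm_s\Delta_{(r_s)}\le C\Lambda\sqrt B\,\lambda$.

*Proof.* For each rank $r$ that occurs among the $r_s$, let $\sigma(r)$ be the least $s$ with $r_s=r$. The strengths $m_s$ at least halve each time $s$ increases by one. By (3),

$$\sum_{s:\,r_s=r}m_s\Delta_{(r)}\le2m_{\sigma(r)}\,\Lambda\tau_{\sigma(r)+1}\le4\Lambda\lambda\,\sigma(r)^{-3/4}.$$

The values $\sigma(r)$ are distinct positive integers, and $r\le7B\sqrt{\sigma(r)}$. Use distinctness for $r\le B^2$, and use the inequality for $r>B^2$. This gives

$$\sum_r\sigma(r)^{-3/4}\le\sum_{j\le B^2}j^{-3/4}+\sum_{r>B^2}(7B/r)^{3/2}\le C\sqrt B.\qquad∎$$

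Substitute (9) and Claim 2 into (6), and use $Z\le\Lambda+\xi$. We obtain

$$R(T)\le CK\big(1+\Lambda\sqrt B\,\lambda+U\big),$$

where

$$U=\sum_sh(m_s)\Big[\xi_0+\xi_s+\xi'_s+\rho_s\big(\xi_{s+1}+\Lambda\mathbf 1_{\mathcal M_s}\big)\Big].$$

By (3), (7) and (8), $\mathbb EU\le C\eta\Lambda\lambda$. Markov's inequality gives $U\le C\Lambda\lambda$ with probability at least $1-\eta$. On that event, (4) yields

$$R(T)\le C\ln(e/\eta)\,\Phi(h).$$

The algorithm does not depend on $\eta$, so integrating this tail bound proves part 1. For part 2, apply the tail bound to the censored human with $h=g(\cdot,\delta/K^2)$, and use Lemma 1. ∎

## D Assisting Without Knowing the Horizon

Consider the horizon-free assistant that starts from $c=1$ and sets $c\leftarrow\mathrm{Improve}(c,[K],2^j)$ for $j=0,1,2,\dots$. Define

$$\Psi(h)=K+K\sum_{j\ge0:\ 2^j\le3n}h(2^j).$$

**Proposition 1.** *Against an $h$-bounded human, this assistant has $\mathbb ER(T)\le C\Psi(h)$, and always $R(T)\le C\Psi(h)\log\log K$. It also satisfies part 3 of Theorem 4.1.*

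*Proof.* At least $(K-1)2^j$ rounds have elapsed by the end of call $j$. So only calls with $2^j\le3n$ affect the first $T$ rounds.

Let $Z_j$ be the loss of call $j$. Call $0$ has charge at most $CK(1+h(1))$, and call $j\ge1$ has charge at most $CKh(2^j)(1+Z_{j-1})$. By Lemma 2, $Z_j\le L$ and $\mathbb EZ_j\le8+\pi L\le C$. This proves the first two bounds.

For $h(x)=Fx^\alpha$, we have $Z_j\le C_\alpha$ and the sum is geometric. Censoring and Lemma 1 give the last statement. ∎

By Jensen's inequality, $\Psi(h)=O(K+K\ell\,h(n/\ell))$ with $\ell=\log(3n)$. The bound that always holds, combined with Lemma 1, therefore recovers Corollary 1 of Bedaywi et al. [2026].

**Proposition 2.** *Suppose an assistant has expected regret at most $\beta\sqrt{Kt}$ at every time $K\le t\le T$ against all $\sqrt x$-bounded humans, where $\beta\ge1$. Then, on some instance, some $\min\{x,1\}$-bounded human forces*

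$$\mathbb ER(T)=\Omega_\beta\big(K\min\{K,\log n\}\big).$$

*Proof.* Let $\kappa=(A\beta)^2$ and $J=\lfloor\min\{K/4,\ \ln n/(3\ln\kappa)\}\rfloor$. Apply Lemma 4 with $h(x)=\min\{x,1\}$, $h'(x)=\sqrt x$, and

$$(u_j,w_j,v_j)=(\kappa^{3j-3},\kappa^{3j-1},\kappa^{3j}),\qquad\lambda_j=\beta\sqrt{v_j}.$$

Both inequalities required by that lemma hold with equality, so the regret is at least $KJ/24$. When $J=0$, Lemma 3 suffices. ∎

The minimax rate for this budget is $K\min\{K,\log n/\log\log n\}$. So when $K\ge\log n$ and $n\to\infty$, a horizon-free assistant that is optimal for square-root learners loses a factor of order $\log\log n$ on humans with constant pairwise regret.
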